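# Policy Iteration Can Visit All but an O(k^(−3/2)) Fraction of the Policies of an MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f(n,k)$ be the greatest length of a locally-improving policy sequence in a Markov Decision Problem (MDP) with $n$ states and $k$ actions per state. Trivially $f(n,k)\le k^n$. Agarwal, Wajid, and Kalyanakrishnan (2025) proved that $f(n,k)=\Omega(\lfloor k/2\rfloor^n)$, which leaves a gap of about $2^n$. We prove that for all $n,k\ge2$,
$$f(n,k)\ \ge\ \bigl(1-13k^{-3/2}\bigr)\,k^n .$$
The trivial bound is therefore asymptotically exact as $k$ grows, uniformly in $n$. Already on three states, a counter with an independent leading digit must miss an $\Omega(1/k)$ fraction of the policies. We get past this limit by letting one state repeatedly run ahead through its future actions and then return.

## 1 Introduction

Policy iteration solves an MDP by repeatedly switching to actions of positive gain. Its variants, including the Simplex method, differ in which switches they choose. The quantity $f(n,k)$ measures how long the worst choices can keep such an algorithm running. It is also the number of vertices on a longest monotone path in the linear programs induced by these MDPs.

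Every policy can be visited when $k=2$ (Melekopoglou and Condon 1994) and when $n=2$ (Agarwal, Wajid, and Kalyanakrishnan 2025). For general $n$ and $k$, the latter paper reaches a fraction of roughly $2^{-n}$ of the policies, and asks whether all of them can be reached. We show that nearly all can.

- We give a sequence on three states that omits only $O(k^{3/2})$ of the $k^3$ policies.
- We show that this sequence can be repeated for *every* assignment of actions to the other $n-3$ states. Hence $f(n,k)\ge k^n-O(k^{n-3/2})$, with an absolute implied constant. The explicit bound also gives $f(n,k)\ge k^n/5$ for every $k\ge5$.

Section 2 fixes notation and gives a tool for building MDPs. Section 3 reviews earlier work. Section 4 describes the three-state sequence, and Section 5 proves the main theorem. Section 6 lists what remains open.

## 2 Markov Decision Problems

An MDP has rewards $R(s,a)$, transition probabilities $T(s,a,s')$, and a discount factor $\gamma\in(0,1)$. A policy $\pi$ selects one action per state. Its value vector $V^\pi$ is the unique solution of
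$$V^\pi(s)=R(s,\pi(s))+\gamma\sum_{s'}T(s,\pi(s),s')V^\pi(s').$$
Terminating with probability $1-\gamma$ at each step gives a total-reward MDP with the same values. Our lower bound thus holds in both settings.

### 2.1 Policy Improvement

The *gain* of action $a$ at state $s$ is
$$G^\pi(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')V^\pi(s')-V^\pi(s).$$
Switching $s$ to $a$ is *improving* if this gain is positive. Such a switch raises the value of $s$ and lowers no value, and a policy with no improving switch is optimal (Puterman 2014, Section 6.4). A chain of improving switches therefore never repeats a policy, and it can be extended to end at an optimal one. The number of policies on any such chain is a lower bound on $f(n,k)$.

### 2.2 Gain Systems

We specify MDPs through their gains, in convenient coordinates. A *gain system* assigns to each state-action pair an affine function
$$g_{s,a}(z)=r_{s,a}-h_{s,a}\cdot z,\qquad z\in\mathbb R^n.$$
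For $b\in\mathbb R^n$, a *$b$-flow* is a vector $x\ge0$ with $\sum_{s,a}x_{s,a}h_{s,a}=b$. We write $X_s=\sum_a x_{s,a}$.

The next lemma is a form of the known equivalence between discounted MDPs and linear programs over products of simplices (Klaus 2014; see also Morris 2012). We include a proof.

**Lemma 1.** *Suppose that for some $b$:*

- *(F1) a $b$-flow exists;*
- *(F2) every $b$-flow has $X_s>0$ for all $s$;*
- *(F3) the only $0$-flow is $x=0$.*

*Then for each policy $\pi$, the equations $g_{s,\pi(s)}(z)=0$ have a unique solution $z^\pi$. Moreover, for every $\gamma$ close enough to $1$, there is an MDP with the same states and actions in which $G^\pi(s,a)$ is a positive multiple of $g_{s,a}(z^\pi)$.*

*Proof.* By (F2) and Farkas' lemma, for each state $t$ there is a vector $v_t$ with $b\cdot v_t=1$ and $h_{s,a}\cdot v_t\le0$ whenever $s\ne t$. By (F3) and Gordan's theorem, some $v$ has $h_{s,a}\cdot v>0$ for all $(s,a)$.

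By (F1), some $b$-flow has at most $n$ positive entries. By (F2), it has exactly one, $x_s$, at each state $s$, so its support is a policy $\pi$. Put $B_{st}=h_{s,\pi(s)}\cdot v_t$.

The matrix $\operatorname{diag}(x)B$ has nonpositive off-diagonal entries, and its column sums are $1$. It is therefore a positive multiple of $I-Q$, where $Q\ge0$ has column sums below $1$. Hence $B$ is invertible and $B^{-1}\ge0$. In particular the $v_t$ form a basis. Write $v=\sum_t\mu_tv_t$. Then $B\mu>0$, so $\mu>0$.

Substitute $z=\sum_t\mu_tV(t)v_t$, and define
$$R(s,a)=\frac{(1-\gamma)r_{s,a}}{h_{s,a}\cdot v},\qquad
\gamma T(s,a,t)=\mathbf 1[s=t]-(1-\gamma)\frac{\mu_t\,h_{s,a}\cdot v_t}{h_{s,a}\cdot v}.$$
The numbers $T(s,a,\cdot)$ sum to $1$, and they are nonnegative for $\gamma$ near $1$. Also,
$$R(s,a)+\gamma\sum_tT(s,a,t)V(t)-V(s)=\frac{1-\gamma}{h_{s,a}\cdot v}\,g_{s,a}(z).$$
Both claims follow. ∎

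## 3 Known Bounds on $f(n,k)$

Following the exponential examples of Klee and Minty (1972) for linear programming, Melekopoglou and Condon (1994) showed that $f(n,2)=2^n$. For larger action sets, Ashutosh et al. (2020) obtained $\Omega(k^{n/2})$ by reserving half of the states as helpers. Agarwal, Wajid, and Kalyanakrishnan (2025) obtained $\Omega(\lfloor k/2\rfloor^n)$ by reserving half of the actions instead.

Both multi-action constructions are deterministic. Goenka et al. (2025) bound all locally-improving sequences on deterministic MDPs by $\mathrm{poly}(n,k)\cdot(k-0.38)^n$. Our theorem therefore separates stochastic from deterministic MDPs exponentially for each $k\ge5$.

Our construction uses two earlier ideas. The order in which we traverse two states, alternating between rows and columns, is essentially the one that proves $f(2,k)=k^2$ (Agarwal, Wajid, and Kalyanakrishnan 2025; see also Goenka et al. 2025). Our "pass" and "flip" actions use the sign alternation of the Klee–Minty cube. The underlying grid orientations are studied geometrically by Felsner, Gärtner, and Tschirschnitz (2005) and by Roch (2026).

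## 4 A Tour of Three States

We call two of the three states *fast*, and the third the *sweeper*. A *cell* is a choice of actions for the two fast states. A policy is then a pair $(e,a)$ consisting of a cell and a sweeper action.

### 4.1 Design Challenge

The natural plan is to run through almost all cells once for each action of the third state. If that state is unaffected by the other two, this plan loses an $\Omega(1/k)$ fraction of the policies.

**Proposition 2.** *Suppose every action of the third state returns to that state with probability $1$. Then any chain of improving switches misses at least $(k-1)(k-2)/6$ policies.*

*Proof.* The value $t$ of the third state depends only on its own action, so the chain never returns to an action there. We may assume that all $k$ actions occur, with values $t_0<\dots<t_{k-1}$. Let $e_a$ be the cell at the switch from $a-1$ to $a$.

The sum $F(e,t)$ of the state values is affine in $t$ and increases along the chain. Suppose $e\ne e_a$, and both $(e,a-1)$ and $(e,a)$ are visited. Then $F(e,t)-F(e_a,t)$ is negative at $t_{a-1}$ and positive at $t_a$. It is thus positive for all $t\ge t_a$.

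If $e_a=e_{a'}$ for some $a<a'$, then every other cell $e$ misses one of $(e,a-1)$, $(e,a)$, $(e,a'-1)$. This gives $k^2-1$ missed policies.

Otherwise the $e_a$ are distinct. For each $a<a'$, one of $(e_{a'},a-1)$, $(e_{a'},a)$, $(e_a,a')$ is missed. A policy arises in this way from at most three of the $\binom{k-1}{2}$ pairs. ∎

Our remedy is to retire a cell once it has been used to advance the sweeper. Before leaving that cell, the sweeper runs through almost all its future actions and then comes back to the next one.

### 4.2 The Tour

From now on let $k\ge5$, and put
$$d=\lceil 2\sqrt{k-1}\,\rceil,\qquad N=2k-d.$$
Then $d\le k-1$, so $N>d$.

Give the actions of one fast state the odd labels in $\{1,\dots,2k\}$, and those of the other the even labels. A label is *outer* if it exceeds $N$, and *inner* otherwise. A cell is a pair $\{i,j\}$ with $i<j$ of opposite parity, and its *level* is $j$. There are $\lfloor j/2\rfloor$ cells of level $j$, and $\lfloor j^2/4\rfloor$ cells of level at most $j$.

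The *standard order* lists cells by decreasing level, and by increasing $i$ within a level. Level $j$ ends with $\{j-1,j\}$, so consecutive cells differ by one switch.

We also list the cells as $e_1,e_2,\dots$ by *increasing* level, again with increasing $i$ within a level. For $1\le a\le k-1$, let $\ell(a)$ be the level of $e_a$. The choice of $d$ gives $\ell(k-1)=d$. Set $\ell(0)=1$ and $\ell(k)=d$.

A *tour* starts with sweeper action $0$, at any cell of level greater than $N$. It performs the following steps for $a=0,1,\dots,k-1$.

1. **Descent.** Follow the standard order to the end of level $\ell(a+1)+1$. If $a=k-1$, stop.
2. **Exit.** Switch to the cell $e_{a+1}$.
3. **Sweep.** Keeping this cell, switch the sweeper through all actions $a'\le k-3$ with $\ell(a')>\ell(a+1)$. Take them by decreasing $\ell(a')$, breaking ties by increasing $a'$. Then switch the sweeper to $a+1$.
4. **Re-entry.** Switch in the label $2k$ if $a+1\le k-3$, and the label $N$ otherwise.

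Every move changes one state. The tour ends at the cell $\{d,d+1\}$ with sweeper action $k-1$.

**Lemma 3.** *A tour misses at most $5dk$ of the $k^3$ policies.*

*Proof.* For each action $a$, a missed cell comes either before or after the descent for $a$ in the standard order.

At most $d/2$ cells come before it if $1\le a\le k-3$. At most $dk+d/2$ do if $a\in\{0,k-2,k-1\}$. These total at most $7dk/2$.

The cells after the descent have level at most $\ell(a+1)$. If $a\le k-3$, every cell of level below $\ell(a)$ is paired with $a$ in a sweep. This leaves at most two levels, and so at most $d$ cells. For each of the last two actions, at most $d^2/4$ cells are left. These total at most $dk+d^2/2\le3dk/2$. ∎

## 5 Main Result: $k^n-O(k^{n-3/2})$ Lower Bound

**Theorem 4.** *Fix $n\ge3$ and $k\ge5$. There is an $n$-state, $k$-action MDP with a locally-improving sequence of at least*
$$k^n-5\,\lceil2\sqrt{k-1}\,\rceil\,k^{n-2}$$
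*policies, in which consecutive policies differ at one state.*

Since $d\le k-1$, this bound is at least $k^n/5$. Since $5d\le13\sqrt k$, it also implies the inequality in the abstract. That inequality is vacuous for $k\le4$, and for $n=2$ it follows from $f(2,k)=k^2$.

### 5.1 Policy Sequence

Let $m=n-2$. States $1,\dots,m-1$ are *digits*, state $m$ is the sweeper, and states $n-1$ and $n$ are fast. If $n=3$, there are no digits.

Each digit has the actions *pass*, *flip*, and *number $r$* for $2\le r\le k-1$. Actions have *ranks*, assigned as follows for $p=1,2,\dots$

- Number $r$ has rank $r$.
- If $p=1$, or digit $p-1$ currently has rank $0$, then pass has rank $0$ and flip has rank $1$.
- Otherwise flip has rank $0$ and pass has rank $1$.

Assignments of actions to the digits correspond bijectively to rank vectors in $\{0,\dots,k-1\}^{m-1}$.

The sweeper has the actions $0,\dots,k-3$, together with a pass and a flip that are ranked by the same rule. During a tour, "action $k-2$" means the one of rank $1$, and "action $k-1$" means the one of rank $0$.

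There are $\lfloor d^2/4\rfloor\ge k-1$ cells whose labels are both outer. Let $o_0,\dots,o_{k-2}$ be the first $k-1$ of them in the reverse of the standard order.

Our sequence runs through all rank vectors in decreasing lexicographic order and performs one tour for each. Consecutive tours are joined by a *carry*. Let $q$ be the last digit of nonzero rank, and let $r$ be that rank. The carry has four steps.

- **(C1)** With $o_{r-1}=\{i,j\}$ and $i<j$, switch in label $i$ and then label $j$.
- **(C2)** Switch digit $q$ to its action of rank $r-1$.
- **(C3)** For $p=q+1,\dots,m-1$, switch digit $p$ to number $k-1$.
- **(C4)** Switch the sweeper to action $0$.

The digits now hold the next rank vector, and the other three states are at a valid start for a tour.

### 5.2 Family of MDPs

We first choose $K$ large in terms of $n$ and $k$, and then $\varepsilon>0$ small in terms of $n$, $k$ and $K$. Put
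$$\sigma=4d,\qquad \kappa=K^{2d+1},\qquad \tau_p=\varepsilon^{2(m-p)+1}\quad(0\le p\le m).$$
Note that $\tau_p/\varepsilon=\varepsilon\tau_{p+1}$.

**Sweeper constants.** For a cell, define $c(\{i,j\})=\sigma^m(2^{i-1}+2^{j-1})$. Put $c_0=0$ and $c_a=c(e_a)$. These numbers are strictly increasing multiples of $\sigma^m$. For $0\le a\le k-3$, set
$$w_a=c_a+\sigma^m/2,\qquad \kappa_a=K^{2\ell(a)-1}.$$
Also set $\kappa_{k-2}=\kappa_{k-1}=\kappa$.

**Digit constants.** For an outer label $i$, put $\theta_i=i-N-2$. For $o_r=\{i,j\}$, define the threshold
$$t_r=\frac{K^{2i}\theta_i+K^{2j}\theta_j}{K^{2i}+K^{2j}}=\theta_j-\frac{j-i}{1+K^{2(j-i)}}.$$
Then $t_0=-1/(1+K^2)$ and $1/2<t_1<\dots<t_{k-2}<d$. Set $t_{-1}=-\infty$ and $t_{k-1}=d$. For $2\le r\le k-1$, let $\nu_r=(t_{r-1}+t_r)/2$.

**Gains.** The $n$ coordinates are $y_1,\dots,y_{m-1},w,\lambda,u$. We use the abbreviations
$$y_0=1,\qquad y_m=w-c_{k-1}-\kappa\lambda,$$
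$$\phi_i=\begin{cases}\sigma^m2^i-w-K^{2i}\lambda,&i\le N,\\[2pt] K^{2i}(y_m-\theta_i-\tau_0\lambda),&i>N.\end{cases}$$

| State | Action | Gain function |
|---|---|---|
| $1\le p\le m$ | pass | $y_{p-1}-y_p$ |
| $1\le p\le m$ | flip | $-\sigma^{1-p}y_{p-1}-\tau_p\lambda-y_p$ |
| $1\le p<m$ | number $r$ | $-\nu_r\sigma^p-(\tau_p/\varepsilon)\lambda-y_p$ |
| $m$ | $a\le k-3$ | $w_a+\kappa_a\lambda-w$ |
| fast | label $i$ | $\phi_i+(-1)^iu$ |

**Lemma 5.** *For small $\varepsilon>0$, this gain system satisfies the hypotheses of Lemma 1.*

*Proof.* Write $x_p^{\rm P}$, $x_p^{\rm F}$ and $x_p^{\rm N}$ for the flow at state $p$ on pass, on flip, and on all numbers together. Write $x_i$ for the flow on label $i$. Put
$$U=\sum_{i>N}K^{2i}x_i,\qquad W=\sum_{p=1}^{m}\tau_px_p^{\rm F}+\sum_{p=1}^{m-1}(\tau_p/\varepsilon)x_p^{\rm N}.$$
Take the $u$-coordinate of $b$ to be $0$. The flow equations are $X_{n-1}=X_n$ together with
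$$X_p=b_p+x^{\rm P}_{p+1}-\sigma^{-p}x^{\rm F}_{p+1}\qquad(1\le p<m),\tag{1}$$
$$X_m+\sum_{i\le N}x_i-U=b_w,\tag{2}$$
$$\sum_{i\le N}K^{2i}x_i+(\kappa+\tau_0)U+W-\sum_a\kappa_ax_{m,a}=b_\lambda.\tag{3}$$
Adding $\kappa$ times (2) to (3) gives
$$\sum_{i\le N}(K^{2i}+\kappa)x_i+\tau_0U+W+\sum_a(\kappa-\kappa_a)x_{m,a}=b_\lambda+\kappa b_w.\tag{4}$$
Every term on the left of (4) is nonnegative.

If $b=0$, then (4) forces all $x_i=0$. Equation (2) gives $X_m=0$, and (1) gives $X_p\le X_{p+1}$. Hence $x=0$, which proves (F3).

Now take $b_w=b_\lambda=1$ and $b_p=(2+\kappa)/\tau_{p+1}$. For (F1), use only pass at states $1,\dots,m$, and only labels $1$ and $2$. Set
$$x_1=x_2=\frac{1+\kappa}{K^2+K^4+2\kappa}<\frac12 .$$
Equations (2) and (1) then determine positive flows at the other states, and (3) holds.

For (F2), we consider the three kinds of state.

- *Digits.* By (4), $x^{\rm F}_{p+1}\le(1+\kappa)/\tau_{p+1}<b_p$. So (1) gives $X_p>0$.
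- *Sweeper.* If $X_m=0$, then (2) gives $\sum_{i\le N}x_i\ge1$, whereas (3) gives $K^2\sum_{i\le N}x_i\le1$. This is impossible.
- *Fast states.* If either has zero flow, then both do. In that case $X_m=1$, and (1) gives $X_p=O(1/\tau_{p+1})$. So $W=O(\varepsilon)$, and the left side of (3) is less than $1$. This is also impossible. ∎

### 5.3 Proof of Theorem 4

By Lemmas 1 and 5, it suffices to check that each switch has a positive gain function at the current point $z^\pi$. We first treat the tours and step (C1) with $\varepsilon=0$. In that part, asymptotic notation refers to $K\to\infty$ with $n$ and $k$ fixed.

**The system at $\varepsilon=0$.** The digit equations determine values $\bar y_p$ recursively. This includes $\bar y_m$ when the sweeper plays pass or flip. Induction on $p$ gives the following facts.

- We have $\sigma^{-m^2}\le|\bar y_p|\le d\sigma^p$.
- Under pass or flip, $|\bar y_p|\le\sigma^p/4$.
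- We have $\bar y_p>0$ exactly when the action has rank $0$.

For large $K$, it follows that a digit $p$ of rank $r$ satisfies
$$t_{r-1}<-\sigma^{-p}\bar y_p<t_r.\tag{5}$$

Fix the digits. For $a\in\{k-2,k-1\}$, put $w_a=c_{k-1}+\bar y_m$, with $\bar y_m$ computed for action $a$. Every sweeper action now has gain function $w_a+\kappa_a\lambda-w$, and
$$c_a<w_a<c_{a+1},\quad\text{with both gaps of order }\Theta(1).\tag{6}$$

Under sweeper action $a$, substituting $w=w_a+\kappa_a\lambda$ gives $\phi_i=\alpha_i-\beta_i\lambda$, where
$$(\alpha_i,\beta_i)=\begin{cases}(\sigma^m2^i-w_a,\ K^{2i}+\kappa_a),&i\le N,\\[2pt]
K^{2i}\,(w_a-c_{k-1}-\theta_i,\ \kappa-\kappa_a),&i>N.\end{cases}$$
The cell $\{i,j\}$ imposes $\phi_i+\phi_j=0$, so
$$\lambda=\frac{\alpha_i+\alpha_j}{\beta_i+\beta_j}.\tag{7}$$
The denominator is positive unless both labels are outer and $a\ge k-2$. We call all other policies *regular*. Their equations are nonsingular at $\varepsilon=0$. Tours visit only regular policies.

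Replacing a label $i$ by $i'$, with the other label $j$ fixed, has gain $\phi_{i'}-\phi_i=\phi_{i'}+\phi_j$. Between regular policies, this gain is positive exactly when the switch increases (7).

**Case 1: descent through levels $j\le N$.** Here $j>\ell(a+1)$. Hence $\kappa_a\le K^{2j-1}$, and each cell $e$ of level $j$ has $c(e)\ge c_{a+1}$. By (6) and (7),
$$\lambda=(2+o(1))\,(c(e)-w_a)\,K^{-2j}>0.\tag{8}$$
This increases along the standard order, both within a level and from one level to the next.

**Case 2: descent through levels $j>N$.** This occurs only for $a\le k-3$. Then $w_a-c_{k-1}\le-\sigma^m$ and $\kappa_a=o(\kappa)$. Label $j$ dominates (7), so
$$\lambda=(1+o(1))\,\frac{w_a-c_{k-1}-\theta_j}{\kappa}<0,\qquad w=O(1),\qquad y_m=\theta_j+o(1).\tag{9}$$
Thus $\lambda$ increases when the level drops. This includes the drop to level $N$, where $\lambda$ becomes positive.

For switches within level $j$, it suffices to show that $\phi_1<\dots<\phi_{j-1}$ at the current point. For inner labels, $\phi_i$ increases with $i$ because $\lambda<0$, and $\phi_i=O(K^{2N})$. For outer labels $i<j$, (9) gives $\phi_i=(j-i+o(1))K^{2i}$. The claimed order follows.

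**Case 3: exit.** Let $j=\ell(a+1)$. At the end of level $j+1$, (8) gives $\lambda=O(K^{-2j-2})$. Since $\kappa_a\le K^{2j+1}$, equations (6) and (7) show that at $e_{a+1}$ the value of $\lambda$ is positive and $\Omega(K^{-2j-1})$. So $\lambda$ increases.

**Case 4: sweep.** Let $e_{a+1}=\{i,j\}$ with $i<j$. Put $c=c_{a+1}$ and $H=(K^{2i}+K^{2j})/2$. The cell imposes $\lambda=(c-w)/H$. The gain function of sweeper action $a'$ is then strictly decreasing in $w$, and it vanishes at
$$w-c=(w_{a'}-c)\,\frac{H}{H+\kappa_{a'}}.\tag{10}$$
So a sweeper switch is improving exactly when it increases (10).

By (6), expression (10) is negative for $a'=a$ and positive for all $a'>a$. For each intermediate action of the sweep, it has order $K^{2j+1-2\ell(a')}=o(1)$. Among actions with equal $\ell(a')$, it increases with $a'$. The intermediate actions are therefore taken in increasing order of (10).

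If $a+1\le k-3$, then (10) tends to $\sigma^m/2$ for $a'=a+1$, so the final switch is improving too. If $a+1\ge k-2$, there are no intermediate actions, and the single switch takes (10) from negative to positive.

**Case 5: re-entry.** After the sweep, $\lambda<0$. If $a+1\le k-3$, then $\lambda=-\Theta(K^{-2j})$ with $j\le d$. Switching in label $2k$ raises it to $-\Theta(K^{-2d-1})$, by (9). Otherwise, switching in label $N$ makes it positive, by (8).

**Case 6: step (C1).** At the end of the tour, states $q+1,\dots,m$ have rank $0$, while digit $q$ does not. So state $q+1$ plays flip, and states $q+2,\dots,m$ play pass. Put
$$\rho=-\sigma^{-q}\bar y_q,\qquad t=t_{r-1}.$$
Then $\bar y_m=\rho$, and $\rho>t$ by (5).

Let $o_{r-1}=\{i,j\}$ with $i<j$. Since $t-\theta_i>1/2$, we have $\phi_i>K^{2i}/2$. At the current cell $\{d,d+1\}$, both $\phi_d$ and $\phi_{d+1}$ are $O(1)$, by (8). Switching in $i$ is therefore improving, and it leads to a regular policy. From there, switching in $j$ has gain
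$$\phi_i+\phi_j=(K^{2i}+K^{2j})(\rho-t)>0.$$

**Passing to $\varepsilon>0$.** Fix $K$ large enough for Cases 1–6. These cases concern finitely many strictly positive gains, all evaluated at regular policies. By continuity, they remain positive for small $\varepsilon>0$. From here on, asymptotic notation refers to $\varepsilon\to0$.

Back-substitution in the digit equations gives
$$y_p=\bar y_p+O(\tau_p/\varepsilon)\,\lambda.\tag{11}$$
The coefficient of $\lambda$ is $O(\tau_p)$ if digit $p$ plays pass or flip. Throughout (C2)–(C4), the cell $o_{r-1}$ imposes
$$y_m=t+\tau_0\lambda.\tag{12}$$

**Case 7: step (C2).** We have $y_m=y_{q+1}=-\sigma^{-q}y_q-\tau_{q+1}\lambda$. Together with (11) and (12), this gives
$$\lambda=(1+O(\varepsilon))\,\frac{\rho-t}{\tau_{q+1}}.\tag{13}$$
The gains at digit $q$ thus differ from their values at $\varepsilon=0$ by $O(\tau_q|\lambda|/\varepsilon)=O(\varepsilon)$. By (5), switching to rank $r-1$ is improving.

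After this switch, (13) holds with the new value of $\rho$, which is below $t$ by (5). Hence $\lambda=-\Theta(1/\tau_{q+1})$.

**Case 8: step (C3).** We claim that just before digit $p$ is switched, $\lambda<0$ and $|\lambda|=\Omega(1/\tau_p)$. Case 7 proves this for $p=q+1$.

Digit $p$ currently plays pass or flip. The gain of number $k-1$ is therefore
$$(\tau_p/\varepsilon)|\lambda|+O(\tau_p|\lambda|)+O(1),$$
which is positive for small $\varepsilon$. After the switch, states $p+1,\dots,m$ still play pass, so $y_m=y_p$. By (12),
$$\lambda=-\frac{\nu_{k-1}\sigma^p+t}{\tau_p/\varepsilon+\tau_0}.$$
The numerator is positive and independent of $\varepsilon$, and $\tau_p/\varepsilon=\varepsilon\tau_{p+1}$. So $\lambda<0$ and $|\lambda|=\Omega(1/\tau_{p+1})$, as required.

**Case 9: step (C4).** By Cases 7 and 8, $\lambda<0$ and $|\lambda|=\Omega(1/\tau_m)=\Omega(1/\varepsilon)$. By (12), the gain of sweeper action $0$ is
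$$w_0+\kappa_0\lambda-w=(\kappa+\tau_0-\kappa_0)\,|\lambda|+O(1)>0.$$

Every switch in the sequence is thus improving. There are $k^{n-3}$ tours, and by Lemma 3 each contains at least $k^3-5dk$ policies. Extending the sequence to an optimal policy completes the proof. ∎

## 6 Summary and Outlook

We have shown that
$$1-13k^{-3/2}\ \le\ \frac{f(n,k)}{k^n}\ \le\ 1$$
for all $n,k\ge2$. This replaces the gap of about $2^n$ in the previous bound by a factor that tends to $1$ as $k$ grows, whatever the number of states. The omitted policies are all accounted for by three states, since the others run through every one of their assignments.

We have not settled whether $f(n,k)=k^n$ for all $n$ and $k$. Nor do we know whether $f(n,k)/k^n$ tends to $1$ as $n\to\infty$ for every fixed $k$. The exponent $3/2$ arises because the $k-1$ exit cells occupy about $\sqrt k$ actions of each fast state, and each descent skips $O(\sqrt k)$ cells on their account. It would be interesting to know whether this loss is necessary for $n=3$. Finally, as in the general construction of Agarwal, Wajid, and Kalyanakrishnan, our discount factor must be close to $1$ in a way that depends on $n$ and $k$.
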